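# Standpoint Logics with Highly Probable Beliefs: One Postulate for Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Defeasible Restricted Standpoint Logic (DRSL) places standpoint modalities in front of conjunctions of conditionals in the style of Kraus, Lehmann and Magidor (KLM). Leisegang, Meyer and Rudolph recently characterised its preferential semantics by a set of postulates. Propositional KLM logic is also the logic of high conditional probability. In this paper, we ask whether the same holds for DRSL over a finite vocabulary, when a standpoint is a set of probability distributions. For arbitrary sets it does. If every standpoint is convex, as is customary in imprecise probability, it does not, and we prove a representation theorem showing that one further postulate with two premises closes the gap. In the convex case, an error of $\varepsilon$ in the premises yields an error of order at most $\varepsilon^{1/m}$ in a possible conjunction of $m$ conditionals, and this exponent is optimal. Entailment remains coNP-complete but, unlike preferential entailment, it is coNP-hard already for logarithmically many atoms. Finally, closing the DRSL versions of rational and lexicographic closure under the new postulate leaves their complexity unchanged.

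## 1. Introduction

Standpoint logics [1] represent a viewpoint by the set of ways in which it can be made precise. In Defeasible Restricted Standpoint Logic (DRSL), due to Leisegang, Meyer and Rudolph [2, 3], each such *precisification* holds defeasible beliefs $\alpha\mathrel{|\!\sim}\beta$ in the sense of Kraus, Lehmann and Magidor (KLM) [4]. A main argument for the KLM postulates is that they remain sound and complete when $\alpha\mathrel{|\!\sim}\beta$ is read, following Adams, as saying that $P(\beta\mid\alpha)$ is close to 1 [5, 6, 7].

On this reading a precisification is a probability distribution, and a standpoint is a set of distributions. Such *credal sets* are the basic objects of imprecise probability. They are usually required to be convex [8, 9], so that a compromise between admissible opinions is admissible. We ask whether the postulates of DRSL are the logic of these standpoints. The following variation on the tomato example of [2] shows that convexity matters.

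**Example 1.** On one admissible reading of the culinary standpoint $C$, tomatoes are usually used as vegetables. On another, tomatoes which are not used as vegetables are usually used as fruit:
$$\Diamond_C(t\mathrel{|\!\sim}v),\qquad \Diamond_C(t\wedge\neg v\mathrel{|\!\sim}f).$$
In DRSL it does not follow that a single reading holds both beliefs:
$$\Diamond_C\big((t\mathrel{|\!\sim}v)\wedge(t\wedge\neg v\mathrel{|\!\sim}f)\big).$$
Now suppose $P(v\mid t)\ge1-\varepsilon$ and $P'(f\mid t\wedge\neg v)\ge1-\varepsilon$. If $P'(\neg v\mid t)\le\sqrt\varepsilon$, then $P'$ already holds both beliefs. Otherwise, mix $P'$ into $P$ until the exceptional tomatoes make up a fraction $\sqrt\varepsilon$ of all tomatoes. They are still rare, but nearly all of their probability now comes from $P'$. So if $C$ is convex, the conclusion does follow.

The argument cannot simply be iterated, since three nested defaults need not be jointly possible (Example 2). Our contribution is to determine exactly which inferences convexity adds when the vocabulary is finite and all standpoints are convex.

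We first characterise when distributions that satisfy given sets of conditionals must have a mixture that satisfies another such set (Theorem 1). We then show that all these inferences, whatever their number of premises, follow from one new postulate together with those of [3]. This gives a representation theorem for convex standpoints, alongside one showing that the original postulates suffice without convexity (Theorem 2). We also determine the worst-case rate at which errors propagate, and the complexity of monotonic and non-monotonic entailment.

Section 2 recalls the background. Section 3 introduces the semantics and the postulate, and gives the representation theorem. Section 4 treats entailment, and Section 5 discusses related work. Proofs are in the appendix.

## 2. Preliminaries

Fix a finite set $\mathcal P$ of atoms and a finite set $\mathcal S$ of standpoint symbols. The members of $W=2^{\mathcal P}$ are *worlds*. For a conditional $c=\alpha\mathrel{|\!\sim}\beta$, let $A_c$, $V_c$ and $F_c$ be the sets of worlds satisfying $\alpha$, $\alpha\wedge\beta$ and $\alpha\wedge\neg\beta$. Worlds in $V_c$ *verify* $c$, and worlds in $F_c$ *falsify* it. For a set $Y$ of conditionals, $A_Y$ and $F_Y$ are the corresponding unions.

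We identify a conjunction of conditionals with its set of conjuncts, reading the empty conjunction as $\top\mathrel{|\!\sim}\top$. A *preferential interpretation* is a possibly empty set of states labelled by worlds, with a strict partial order that is smooth in the sense of [4]. It satisfies $\alpha\mathrel{|\!\sim}\beta$ if all minimal $\alpha$-states satisfy $\beta$. We write $X\vdash\psi$ if every preferential interpretation satisfying $X$ satisfies $\psi$.

**Definition 1** ([2, 3]). DRSL formulas are the *sharpenings* $s\preceq t$ and the formulas
$$\xi::=\phi\mid\Box_s\xi\mid\Diamond_s\xi\mid\xi\wedge\xi,$$
where $\phi$ is a conjunction of conditionals and $s,t\in\mathcal S\cup\{*\}$. A *preferential standpoint structure* is a triple $M=(\Pi,\sigma,\tau)$. Here $\sigma$ assigns a non-empty subset of $\Pi$ to each standpoint, with $\sigma(*)=\Pi$, and $\tau$ assigns a preferential interpretation to each $\pi\in\Pi$.

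A conditional holds at $\pi$ if $\tau(\pi)$ satisfies it. The operators $\Box_s$ and $\Diamond_s$ quantify universally and existentially over $\sigma(s)$, and $s\preceq t$ means $\sigma(s)\subseteq\sigma(t)$. A formula holds in $M$ if it holds at every $\pi$. The resulting entailment relation is $\vDash_P$.

We call $s\preceq t$, $\Box_s\phi$ and $\Diamond_s\phi$ *basic* formulas. Every formula can be rewritten in polynomial time into an equivalent finite set of basic ones, its *components* [2, 3]. One pulls modal conjuncts out of the scope of other modalities and replaces an unmodalised $\phi$ by $\Box_*\phi$. This is valid however the truth of conditionals at precisifications is defined. A *knowledge base* is a finite set of basic formulas.

A set of formulas is *preferentially closed* if it contains all $\vDash_P$-consequences of its finite subsets. By [3, Corollary 1], this is the same as closure under the modal and KLM-style postulates of [3]. A knowledge base or preferentially closed set is *consistent* if it does not preferentially entail $\Diamond_*(\top\mathrel{|\!\sim}\bot)$.

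**Definition 2.** For a knowledge base $\mathcal K$, let $\preceq_{\mathcal K}$ be the least preorder that contains the sharpenings in $\mathcal K$ and has $*$ as a greatest element. Let $\mathcal K_t$ be the union of all $\phi$ with $\Box_u\phi\in\mathcal K$ and $t\preceq_{\mathcal K}u$. A *generator* is a pair $(t,X)$, where $X=\mathcal K_t$, or $X=\mathcal K_t\cup\phi$ for some $\Diamond_t\phi\in\mathcal K$. We write $G(s)$ for the set of generators with $t\preceq_{\mathcal K}s$, and usually refer to a generator by its set $X$.

**Proposition 1** ([3, Lemma 7, Propositions 1 and 2]). *For a knowledge base $\mathcal K$ and a conjunction $\psi$ of conditionals:*

1. *$\mathcal K\vDash_P s\preceq t$ iff $s\preceq_{\mathcal K}t$.*
2. *$\mathcal K\vDash_P\Box_s\psi$ iff $\mathcal K_s\vdash\psi$.*
3. *$\mathcal K\vDash_P\Diamond_s\psi$ iff $X\vdash\psi$ for some $X\in G(s)$.*

For a probability distribution $P$ on $W$ and $\varepsilon>0$, we write $P\Vdash_\varepsilon X$ if $P(F_c)\le\varepsilon P(A_c)$ for all $c\in X$. In particular, a conditional holds when its antecedent has probability zero. These inequalities are linear, so they are preserved by *mixtures*, that is, convex combinations. The next definition links the probabilistic and preferential readings.

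**Definition 3.** A sequence of distinct worlds *fails* $c$ if it meets $A_c$ and its first world in $A_c$ falsifies $c$. It is an *$X$-sequence* if it fails no member of $X$. Equivalently, each world in it that falsifies some $c\in X$ is preceded by a world verifying $c$. We write $\mathcal F(X)$ for the family of sets enumerated by $X$-sequences, including $\emptyset$.

An *antimatroid* is a family of subsets of $W$ that contains $\emptyset$, is closed under unions, and in which every non-empty member $D$ has an element $x$ such that $D\setminus\{x\}$ is a member. We do not require $W$ to be a member.

The following facts are essentially known. The probabilistic ones go back to Adams [5, 6], and for the link with antimatroids see [10, 11, 12]. As conventions vary, we include proofs.

**Lemma 1.** *Let $X$ and $\psi$ be finite sets of conditionals, let $n\ge\max(1,|X|)$, and let $\varepsilon>0$.*

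- *(a) $\mathcal F(X)$ is an antimatroid, and every antimatroid has this form.*
- *(b) $X\vdash\psi$ iff every $X$-sequence is a $\psi$-sequence, iff $\mathcal F(X)\subseteq\mathcal F(\psi)$.*
- *(c) If $X\vdash\psi$ and $P\Vdash_\varepsilon X$, then $P\Vdash_{n\varepsilon}\psi$.*
- *(d) Every non-empty $D\in\mathcal F(X)$ is the support of some $P$ with $P\Vdash_\varepsilon X$.*
- *(e) If $P\Vdash_\varepsilon X$ and $n\varepsilon<1$, then the support of $P$ belongs to $\mathcal F(X)$.*

## 3. Highly Probable Beliefs in Standpoint Logics

We keep the syntax of DRSL and change what is attached to a precisification.

**Definition 4.** A *probabilistic standpoint structure* is a triple $M=(\Pi,\sigma,\tau)$ as in Definition 1, except that each $\tau(\pi)$ is a distribution on $W$. It is *credal* if $\{\tau(\pi)\mid\pi\in\sigma(s)\}$ is convex for every $s\in\mathcal S\cup\{*\}$. We define $M\Vdash_\varepsilon\xi$ by the clauses of Definition 1, with a conditional $c$ holding at $\pi$ iff $\tau(\pi)\Vdash_\varepsilon c$.

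As in the propositional case [5, 13, 14], we let the error tend to zero.

**Definition 5.** The *limit theory* of a sequence $(M_j)_{j\ge1}$ consists of the formulas $\xi$ such that, for each $\varepsilon>0$, we have $M_j\Vdash_\varepsilon\xi$ for all sufficiently large $j$.

We say that $\mathcal K$ *credally entails* $\xi$, written $\mathcal K\vDash_C\xi$, if for every $\delta>0$ there is an $\varepsilon>0$ such that $M\Vdash_\varepsilon\mathcal K$ implies $M\Vdash_\delta\xi$ for all credal $M$. Allowing all probabilistic structures defines $\vDash_{\mathrm{Pr}}$.

The new postulate is the following, where $s\in\mathcal S\cup\{*\}$ and $\Gamma$ is any conjunction of conditionals.

$$(\mathbf{Mix})\quad\frac{\begin{array}{c}\Diamond_s\big(\Gamma\wedge(\alpha\mathrel{|\!\sim}\beta)\wedge(\alpha\vee\alpha'\mathrel{|\!\sim}\alpha'\to\beta')\big)\\ \Diamond_s\big(\Gamma\wedge(\alpha'\mathrel{|\!\sim}\beta')\wedge(\alpha\vee\alpha'\mathrel{|\!\sim}\beta\vee\alpha')\big)\end{array}}{\Diamond_s\big(\Gamma\wedge(\alpha\mathrel{|\!\sim}\beta)\wedge(\alpha'\mathrel{|\!\sim}\beta')\big)}$$

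Each premise describes a precisification that accepts one of the two conditionals. The first considers exceptions to $\alpha'\mathrel{|\!\sim}\beta'$ negligible within $\alpha\vee\alpha'$. The second considers exceptions to $\alpha\mathrel{|\!\sim}\beta$ negligible there, unless they fall under $\alpha'$. Intuitively, a suitable dose of the second can then take control of $\alpha'$ without disturbing $\alpha$.

When $\alpha'=\alpha\wedge\neg\beta$, the last conjunct of each premise is redundant, and we recover Example 1. By Proposition 1, that inference is not preferentially valid.

**Definition 6.** A set of formulas is *credally closed* if it is preferentially closed and closed under **Mix**.

Before considering completeness, we determine what mixing can achieve in general. The answer involves weakenings of a conjunction, in which some conjuncts take priority over others.

**Definition 7.** Let $\rho=(Y_1,\dots,Y_p)$ be an ordered partition of a finite set $\psi$ of conditionals into non-empty blocks. Let $\eta_l$ be the disjunction of the antecedents in $Y_1\cup\dots\cup Y_l$, with $\eta_0=\bot$. Then $\psi_\rho=\{d_1,\dots,d_p\}$, where
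$$d_l\;=\;\eta_l\mathrel{|\!\sim}\eta_{l-1}\vee\bigwedge_{(\alpha\mathrel{|\!\sim}\beta)\in Y_l}(\alpha\to\beta).$$

For a single block, $\psi_\rho$ is Adams' quasi-conjunction of $\psi$ [6]. In general, a block is only enforced where no earlier block applies.

**Theorem 1.** *Let $k,m,n\ge1$. Let $X_1,\dots,X_k$ be sets of at most $n$ conditionals, and let $\psi$ be a set of $m$ conditionals. The following are equivalent.*

1. *For every $\delta>0$ there is an $\varepsilon>0$ such that, whenever $P_i\Vdash_\varepsilon X_i$ for all $i$, some mixture $P$ of $P_1,\dots,P_k$ has $P\Vdash_\delta\psi$.*
2. *Whenever $\emptyset\ne D_i\in\mathcal F(X_i)$ for all $i$, there is a non-empty $N\subseteq\{1,\dots,k\}$ with $\bigcup_{i\in N}D_i\in\mathcal F(\psi)$.*
3. *For every ordered partition $\rho$ of $\psi$, there is an $i$ with $X_i\vdash\psi_\rho$.*
4. *For every $\varepsilon>0$, whenever $P_i\Vdash_\varepsilon X_i$ for all $i$, some mixture $P$ of $P_1,\dots,P_k$ has $P\Vdash_\delta\psi$ for $\delta=2m(n\varepsilon)^{1/m}$.*

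When these conditions hold, we say that $X_1,\dots,X_k$ *cover* $\psi$.

**Example 2.** Let $c_j=p_1\wedge\dots\wedge p_{j-1}\mathrel{|\!\sim}\neg p_j$, so that $c_{j+1}$ concerns the exceptions to $c_j$. As in Example 1, $\{c_1\},\{c_2\}$ cover $\{c_1,c_2\}$. However, $\{c_1\},\{c_2\},\{c_3\}$ do not cover $\{c_1,c_2,c_3\}$. Let $w_j$ make exactly $p_1,\dots,p_j$ true, and take $D_1=\{w_0,w_3\}$ and $D_2=D_3=\{w_1\}$. The set $\{w_1\}$ contains a falsifier but no verifier of $c_1$. The other unions contain a falsifier but no verifier of $c_3$.

Taking convex hulls of distributions chosen for the generators, we obtain a probabilistic counterpart of Proposition 1.

**Lemma 2.** *Let $\mathcal K$ be a consistent knowledge base and $\xi$ a basic formula.*

- *(a) $\mathcal K\vDash_{\mathrm{Pr}}\xi$ iff $\mathcal K\vDash_P\xi$.*
- *(b) If $\xi$ is a sharpening or a box formula, then $\mathcal K\vDash_C\xi$ iff $\mathcal K\vDash_P\xi$.*
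- *(c) $\mathcal K\vDash_C\Diamond_s\psi$ iff the generators in $G(s)$ cover $\psi$.*

*The implications from right to left do not need consistency.*

This and Theorem 1 give soundness.

**Lemma 3.** *The limit theory of a sequence of probabilistic structures is consistent and preferentially closed. If the structures are credal, it is credally closed.*

Completeness is less evident. A covering may involve any number of sets, and condition 3 imposes more than $m!$ requirements once $m\ge2$. Nevertheless, every covering can be derived by combining two possibilities at a time. The proof takes a maximal antimatroid that is not derivably possible, and uses **Mix** to show that the sets which can be added to it are arranged in a chain of levels.

**Lemma 4.** *Let $\mathcal A$ be credally closed. If $\Diamond_s\phi_1,\dots,\Diamond_s\phi_k\in\mathcal A$ and $\phi_1,\dots,\phi_k$ cover $\psi$, then $\Diamond_s\psi\in\mathcal A$.*

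These lemmas lead to our main result.

**Theorem 2.** *Let $\mathcal A$ be a set of DRSL formulas over a finite vocabulary.*

1. *$\mathcal A$ is consistent and preferentially closed iff it is the limit theory of a sequence of probabilistic standpoint structures.*
2. *$\mathcal A$ is consistent and credally closed iff it is the limit theory of a sequence of credal standpoint structures.*

The convex sets built in the proof are polytopes. Requiring credal sets to be closed, or finitely generated, therefore gives the same logic.

## 4. Entailment

We now compare credal entailment with preferential entailment, and then add convexity to the non-monotonic entailment relations of [3].

### 4.1. Credal Entailment

The results of Section 3 provide a complete calculus.

**Corollary 1.** *For a consistent knowledge base $\mathcal K$, we have $\mathcal K\vDash_C\xi$ iff $\xi$ belongs to the least credally closed set containing $\mathcal K$.*

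One can also avoid searching for derivations, and reduce a credal query to preferential ones.

**Proposition 2.** *For a consistent knowledge base $\mathcal K$, we have $\mathcal K\vDash_C\Diamond_s\psi$ iff $\mathcal K\vDash_P\Diamond_s\psi_\rho$ for every ordered partition $\rho$ of $\psi$.*

If $\psi$ is a single conditional, then $\psi_\rho$ is equivalent to $\psi$. Together with Lemma 2(b), this shows that convexity can only be detected by a conjunction inside a diamond.

Adams' bound in Lemma 1(c) makes the error of a conclusion linear in that of the premises. The inferences which depend on convexity can be much less accurate.

**Theorem 3.**

1. *Let $\mathcal K$ be consistent and contain at most $n\ge1$ conditionals. Suppose $\mathcal K\vDash_C\Diamond_s\psi$ with $|\psi|=m\ge1$. Then every credal $M$ with $M\Vdash_\varepsilon\mathcal K$ has $M\Vdash_\delta\Diamond_s\psi$ for $\delta=2m(n\varepsilon)^{1/m}$.*
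2. *For every $m\ge1$ there are a consistent $\mathcal K$ and a conjunction $\psi$, each with $m$ conditionals over $m$ atoms, such that $\mathcal K\vDash_C\Diamond_*\psi$ and the following holds. For each $\varepsilon\in(0,1)$, some credal $M$ with $M\Vdash_\varepsilon\mathcal K$ has $M\nVdash_\delta\Diamond_*\psi$ for all $\delta<\varepsilon^{1/m}$.*

Preferential entailment in DRSL is coNP-complete [3, Theorem 3], and needs only polynomially many propositional checks. Proposition 2 uses exponentially many. The general complexity is unaffected, but the difference appears when the propositional checks are easy.

**Theorem 4.** *Credal entailment-checking is coNP-complete, with the vocabulary as part of the input. It remains coNP-complete on inputs of length at least $2^{|\mathcal P|}$, on which preferential entailment-checking takes polynomial time.*

Hence, unless P = NP, no polynomial-time procedure reduces credal entailment to propositional preferential entailment over the same atoms.

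### 4.2. Entailment Based on Ranking Strategies

A *ranking strategy* $r$ assigns to each finite set $X$ of conditionals a ranked model $r_X$ of $X$, which satisfies $\alpha\mathrel{|\!\sim}\bot$ only if $X\vdash\alpha\mathrel{|\!\sim}\bot$. The main examples are rational closure [7] and lexicographic closure [15], both taken in the form of [16].

Leisegang et al. [3] lift $r$ to DRSL by means of a structure $M^r_{\mathcal K}$. It has one precisification, labelled $r_X$, for each generator other than $(*,\mathcal K_*)$, and $\sigma(s)$ consists of those arising from $G(s)$. Then $\mathcal K\mathrel{|\!\approx}\xi$ means that $\xi$ holds in $M^r_{\mathcal K}$.

In this subsection we assume that $\mathcal K$ is consistent and that this structure has a precisification. Its theory is then consistent and preferentially closed. It need not be credally closed: under rational closure, no generator in Example 1 yields both conditionals.

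**Definition 8.** We write $\mathcal K\mathrel{|\!\approx}_C\xi$ if $\xi$ belongs to the least credally closed set containing the theory of $M^r_{\mathcal K}$.

**Proposition 3.** *For every ranking strategy, the set $\{\xi\mid\mathcal K\mathrel{|\!\approx}_C\xi\}$ is consistent, and $\mathrel{|\!\approx}_C$ agrees with $\mathrel{|\!\approx}$ on sharpenings and basic box formulas. Moreover, $\mathcal K\mathrel{|\!\approx}_C\Diamond_s\psi$ iff $\mathcal K\mathrel{|\!\approx}\Diamond_s\psi_\rho$ for every ordered partition $\rho$ of $\psi$.*

By Theorem 2, this is the least extension of the lifted conclusions that has a credal representation. For the two main strategies, it has the complexity established for the propositional case in [17] and for the original lifting in [3].

**Theorem 5.** *Entailment-checking for $\mathrel{|\!\approx}_C$ is $\mathrm P^{\mathrm{NP}}_{\parallel}$-complete for rational closure, and $\mathrm P^{\mathrm{NP}}$-complete for lexicographic closure.*

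## 5. Related Work and Conclusions

The closest work is that of Leisegang, Meyer and Rudolph [2, 3], to whom the language, the preferential postulates, the generators and the lifting of ranking strategies are due. A different defeasible standpoint logic, which orders the precisifications themselves, is studied in [18]. The semantics in these papers are ordinal.

The probabilistic reading of conditionals, quasi-conjunction and the linear error bound are due to Adams [5, 6]. Gilio and Sanfilippo [19] develop the role of quasi-conjunction in the setting of coherence. These results concern premises that hold in one and the same distribution, which is the case $k=1$ of Theorem 1. The first part of Theorem 2 is a fairly direct extension of them. Semantics by parameterised families or sequences of distributions appear in [13, 14], and the use of linear programming to bound the error of a conclusion goes back at least to Adams and Levine [20].

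Halpern and Pucella [21] axiomatise reasoning about upper probabilities, which cannot distinguish a set of distributions from its convex hull. Ding, Holliday and Icard [22] study comparative probability with a possibility modality over sets of distributions that need not be convex. We know of no earlier axiomatisation of what convexity adds to the logic of highly probable conditionals.

The description of antimatroids used in Lemma 1(a) is the rooted-set representation of Korte and Lovász [10], whose Horn form is studied by Yoshikawa, Hirai and Makino [11]. Marti [12] interprets conditional logic in the dual convex geometries. Convexity there concerns sets of worlds, whereas ours concerns sets of distributions.

We have shown that, over finite vocabularies, the DRSL postulates are the logic of highly probable beliefs for arbitrary sets of distributions, and that **Mix** accounts for everything added by making all standpoints convex. The new inferences preserve the general complexity bounds, but lose Adams' linear error bound. We have not treated hierarchies in which only some standpoints are convex, or languages with negated conditionals.

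## A. Proofs of Results in Section 2

We write $I+x$ for $I\cup\{x\}$, and identify a prefix of a sequence with its set of worlds. A *path* in an antimatroid $\mathcal B$ is a sequence of distinct worlds whose prefixes all belong to $\mathcal B$. Every member of $\mathcal B$ is enumerated by a path.

Antimatroids have the *augmentation property*: if $I\subsetneq J$ are in $\mathcal B$, then $I+x\in\mathcal B$ for some $x\in J\setminus I$. Indeed, take the first world outside $I$ on a path enumerating $J$, and use closure under unions.

For $x\notin I$, let $c(I,x)$ be a conditional whose antecedent defines $W\setminus I$ and whose only falsifier is $x$. A sequence fails $c(I,x)$ iff it contains $x$ and all earlier worlds lie in $I$.

**Proof of Lemma 1.** (a) Prefixes of $X$-sequences are $X$-sequences. So is the concatenation of two $X$-sequences, once repetitions are deleted. Thus $\mathcal F(X)$ is an antimatroid. Its paths are exactly the $X$-sequences: if a world on a path falsifies $c\in X$, then the prefix ending in that world is in $\mathcal F(X)$, and so contains a verifier of $c$.

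Given an antimatroid $\mathcal B$, let $X$ consist of all $c(I,x)$ with $I\in\mathcal B$ and $I+x\notin\mathcal B$. A path in $\mathcal B$ failing such a conditional would have a prefix $E+x$ with $E\subseteq I$. This gives $I+x=I\cup(E+x)\in\mathcal B$, a contradiction. Conversely, if a sequence first leaves $\mathcal B$ by passing from $I$ to $I+x$, then it fails $c(I,x)\in X$. Hence $\mathcal F(X)=\mathcal B$.

For the remaining parts, given $I\in\mathcal F(X)$, let $Y(I)$ be the set of members of $X$ with no verifier in $I$. They have no falsifier in $I$ either. So, for $Y=Y(I)$,
$$A_Y\cap I=\emptyset,\qquad I+w\in\mathcal F(X)\ \text{ for all }w\notin F_Y.\tag{1}$$

(b) The last two conditions are equivalent by the description of paths above. A sequence is a linearly ordered preferential interpretation, which satisfies exactly the conditionals it does not fail. So the first condition implies the second.

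Assume the second, and fix $c\in\psi$. Let $I$ be the largest member of $\mathcal F(X)$ disjoint from $A_c$, and let $Y=Y(I)$. If $w\notin I\cup F_Y$, then appending $w$ to an $X$-sequence enumerating $I$ gives an $X$-sequence. By maximality $w\in A_c$, and by assumption $w\in V_c$. Thus
$$A_c\cup A_Y\subseteq W\setminus I\subseteq F_Y\cup V_c.\tag{2}$$
In a preferential model of $X$, let $u$ be minimal among the states labelled in $A_c$. By smoothness, some $u'\le u$ is minimal among the states labelled outside $I$. It cannot falsify any $d\in Y$, since it would be minimal among the states labelled in $A_d$. By (2) it verifies $c$, and so $u'=u$. Hence the model satisfies $c$.

(c) We may assume $n\varepsilon<1$. With $c$ and $Y$ as in (2),
$$P(F_Y)\le n\varepsilon P(A_Y)\le n\varepsilon\big(P(F_Y)+P(V_c)\big).$$
Also $F_c\subseteq F_Y$ by (2). Hence $(1-n\varepsilon)P(F_c)\le n\varepsilon P(V_c)$, that is, $P(F_c)\le n\varepsilon P(A_c)$.

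(d) We may assume $\varepsilon<1$. Enumerate $D$ by an $X$-sequence $w_0,w_1,\dots$, and make $P(w_h)$ proportional to $\varepsilon^h$. If $c\in X$ and $P(A_c)>0$, then the first world in $A_c$ verifies $c$ and has probability at least $(1-\varepsilon)P(A_c)$.

(e) Let $D$ be the support of $P$, let $I$ be its largest subset in $\mathcal F(X)$, and let $Y=Y(I)$. By (1), $D\setminus I\subseteq F_Y$, and
$$P(D\setminus I)\le P(F_Y)\le n\varepsilon P(A_Y)\le n\varepsilon P(D\setminus I).$$
Therefore $D=I$. ∎

## B. Proofs of Results in Section 3

**Proof of Theorem 1.** For an ordered partition $(Y_1,\dots,Y_p)$, let $H_l$ be the set of worlds satisfying $\eta_l$. Then
$$A_{d_l}=H_l,\qquad F_{d_l}=F_{Y_l}\setminus H_{l-1}.$$
The implication from 4 to 1 is immediate.

*1 implies 2.* Take the $\varepsilon$ belonging to $\delta=1/(2m)$. By Lemma 1(d), choose $P_i\Vdash_\varepsilon X_i$ with support $D_i$. Some mixture $P$ has $P\Vdash_\delta\psi$. Its support is the union of a non-empty subfamily of the $D_i$, and it belongs to $\mathcal F(\psi)$ by Lemma 1(e).

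*2 implies 3.* Suppose that, for some $\rho$, each $i$ has an index $l(i)$ with $X_i\nvdash d_{l(i)}$. By Lemma 1(b), some $X_i$-sequence fails $d_{l(i)}$. Cut it after its first world in $H_{l(i)}$. This gives $D_i\in\mathcal F(X_i)$ with
$$D_i\cap H_{l(i)}=\{w_i\},\qquad w_i\in F_{Y_{l(i)}}\setminus H_{l(i)-1}.$$
Let $N$ be non-empty, $D=\bigcup_{i\in N}D_i$ and $l=\min_{i\in N}l(i)$. If $l(i)>l$, then $D_i\cap H_l=\emptyset$. So $D\cap H_l$ is a non-empty subset of $F_{Y_l}$. In any enumeration of $D$, the first world in $H_l$ therefore falsifies some $c\in Y_l$. It is not preceded by a verifier, since $V_c\subseteq H_l$. Thus $D\notin\mathcal F(\psi)$ for every $N$, and 2 fails.

*3 implies 4.* Put $\theta=(n\varepsilon)^{1/m}$ and $\delta=2m\theta$. The claim is trivial if $\delta\ge1$, so assume $\theta<1$. Suppose that no mixture satisfies $\psi$ with error $\delta$, and put
$$g_{ic}=P_i(F_c)-\delta P_i(A_c).$$
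For every probability vector $\lambda$, we have $\max_{c\in\psi}\sum_i\lambda_ig_{ic}>0$. By the minimax theorem for finite matrix games, there is a probability vector $\mu$ on $\psi$ with
$$\sum_{c\in\psi}\mu_cg_{ic}>0\quad\text{for every }i.\tag{3}$$
These inequalities are strict, so after a small perturbation all $\mu_c$ are positive.

List $\psi$ by decreasing weight, starting a new block whenever a weight is less than $\theta$ times the previous one. This defines $\rho=(Y_1,\dots,Y_p)$. Let $b_l$ be the least weight in $Y_l$. For $c\in Y_l$,
$$\theta^{m-1}\mu_c\le b_l,\qquad \mu_c\le\theta b_h\ \text{ for all }h<l.\tag{4}$$
By 3, choose $i$ with $X_i\vdash\psi_\rho$. Write $P=P_i$, $x_l=P(H_l\setminus H_{l-1})$ and $Z=\sum_lb_lx_l$.

Lemma 1(c) gives $P(F_{d_l})\le\theta^mP(H_l)$. For $c\in Y_l$ we have $F_c\subseteq H_{l-1}\cup F_{d_l}$, so
$$P(F_c)\le2\sum_{h<l}x_h+\theta^mx_l.$$
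By (4), it follows that $\mu_cP(F_c)\le2\theta Z$. Summing over $c$ gives $\sum_c\mu_cP(F_c)\le\delta Z$. On the other hand, $H_l\setminus H_{l-1}\subseteq A_{Y_l}$, so
$$\sum_c\mu_cP(A_c)\ge\sum_lb_lP(A_{Y_l})\ge Z.$$
Hence $\sum_c\mu_cg_{ic}\le0$, contradicting (3). ∎

**Proof of Lemma 2.** Suppose $M\Vdash_\varepsilon\mathcal K$. Then $\sigma(t)\subseteq\sigma(s)$ whenever $t\preceq_{\mathcal K}s$. Every precisification in $\sigma(s)$ satisfies $\mathcal K_s$ with error $\varepsilon$. Also, each $X\in G(s)$ is satisfied with error $\varepsilon$ by some precisification in $\sigma(s)$. The implications from right to left now follow from Proposition 1, Lemma 1(c) and condition 1 of Theorem 1.

For the converses, let $\mathcal K$ be consistent. No generator entails $\top\mathrel{|\!\sim}\bot$, so for each generator $g=(t,X)$ we can choose a non-empty $D_g\in\mathcal F(X)$. Given $\varepsilon$, choose $P_g\Vdash_\varepsilon X$ with support $D_g$. Define $M$ as follows:

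- $\Pi$ is the set of probability vectors $\lambda$ on $G(*)$;
- $\sigma(s)$ is the set of vectors supported in $G(s)$;
- $\tau(\lambda)=\sum_g\lambda_gP_g$.

Then $M$ is credal. Let $M^\circ$ be its restriction to the unit vectors.

Both structures satisfy $s\preceq t$ exactly when $s\preceq_{\mathcal K}t$, because $(s,\mathcal K_s)\in G(s)$. Both satisfy $\mathcal K$ with error $\varepsilon$. Indeed, a diamond formula is witnessed by its own generator, and if $\Box_s\phi\in\mathcal K$, then every generator in $G(s)$ contains $\phi$.

This settles sharpenings. For the other formulas, put $\delta=1/(2|\psi|)$ and choose the sets $D_g$ as follows, independently of $\varepsilon$.

- If $\mathcal K\nvDash_P\Box_s\psi$, take $D_g\notin\mathcal F(\psi)$ for $g=(s,\mathcal K_s)$. By Lemma 1(e), neither structure satisfies $\Box_s\psi$ with error $\delta$.
- If $\mathcal K\nvDash_P\Diamond_s\psi$, take $D_g\notin\mathcal F(\psi)$ for all $g\in G(s)$. Then $M^\circ\nVdash_\delta\Diamond_s\psi$.
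- If $G(s)$ does not cover $\psi$, take sets $D_g$ witnessing the failure of condition 2 of Theorem 1. For $\lambda\in\sigma(s)$, the support of $\tau(\lambda)$ is the union of a non-empty subfamily of these sets. By Lemma 1(e), $M\nVdash_\delta\Diamond_s\psi$. ∎

**Proof of Lemma 3.** No distribution satisfies $\top\mathrel{|\!\sim}\bot$ with error below 1, so a limit theory omits $\Diamond_*(\top\mathrel{|\!\sim}\bot)$. A limit theory contains the $\vDash_{\mathrm{Pr}}$-consequences of its finite subsets. Passing to components and using Lemma 2(a) from right to left, it is preferentially closed.

For **Mix**, write
$$c=\alpha\mathrel{|\!\sim}\beta,\quad c'=\alpha'\mathrel{|\!\sim}\beta',\quad e=\alpha\vee\alpha'\mathrel{|\!\sim}\alpha'\to\beta',\quad e'=\alpha\vee\alpha'\mathrel{|\!\sim}\beta\vee\alpha'.$$
We check that $\{c,e\}$ and $\{c',e'\}$ cover $\{c,c'\}$, by considering the three ordered partitions.

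- For $(\{c\},\{c'\})$, $d_1$ is equivalent to $c$, and $d_2$ follows from $e$ by right weakening.
- For $(\{c'\},\{c\})$, $d_1$ is equivalent to $c'$, and $d_2$ follows from $e'$ by right weakening.
- For $(\{c,c'\})$, note that $c\vdash\alpha\vee\alpha'\mathrel{|\!\sim}\alpha\to\beta$. Conjoining this consequent with that of $e$ gives $d_1$.

Suppose a credal structure satisfies both premises with error $\varepsilon$. By Theorem 1, some mixture of the two witnesses satisfies $c\wedge c'$ with error $4\sqrt{2\varepsilon}$. It satisfies $\Gamma$ with error $\varepsilon$, and by convexity it labels a member of $\sigma(s)$. Letting $\varepsilon$ tend to zero proves the claim. ∎

**Proof of Lemma 4.** Let $\mathcal U=\{\mathcal F(\phi)\mid\Diamond_s\phi\in\mathcal A\}$, where $\phi$ ranges over conjunctions of conditionals. By Lemma 1(a,b) and preferential closure, $\mathcal U$ is upward closed among antimatroids, and $\Diamond_s\phi\in\mathcal A$ iff $\mathcal F(\phi)\in\mathcal U$.

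Suppose $\Diamond_s\psi\notin\mathcal A$. Let $\mathcal B$ be maximal among the antimatroids that contain $\mathcal F(\psi)$ and are not in $\mathcal U$. Call $(I,x)$ *addable* if $I\in\mathcal B$, $I+x\notin\mathcal B$, and
$$E\cup(I+x)\in\mathcal B\quad\text{for all }E\in\mathcal B\text{ with }E\nsubseteq I.\tag{5}$$
In that case $\mathcal B\cup\{I+x\}$ is an antimatroid, and by maximality it belongs to $\mathcal U$.

*Step 1. For each $i$ there are a non-empty $D_i\in\mathcal F(\phi_i)$ and an addable pair $(I_i,x_i)$ with $D_i\cup I_i=I_i+x_i$.*

Since $\mathcal F(\phi_i)\in\mathcal U$, we have $\mathcal F(\phi_i)\nsubseteq\mathcal B$. Take a $\phi_i$-sequence that leaves $\mathcal B$, and let $D_i=J+x_i$ be its first prefix outside $\mathcal B$, where $J\in\mathcal B$. Let $I_i$ be maximal among the members $I\supseteq J$ of $\mathcal B$ with $I+x_i\notin\mathcal B$. Maximality, applied to $E\cup I_i$, gives (5).

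*Step 2. If $(I,x)$ and $(I',x')$ are addable and $I'\nsubseteq I$, then $I+x\subseteq I'$.*

Write $D=I+x$ and $D'=I'+x'$, and suppose $D\nsubseteq I'$. By (5) for $(I,x)$, we have $I'\cup D\in\mathcal B$. This set is not contained in $I'$, so (5) for $(I',x')$ gives $D\cup D'\in\mathcal B$. Hence $D$ and $D'$ are incomparable, and $\mathcal B'=\mathcal B\cup\{D,D'\}$ is an antimatroid. Choose $\Gamma$ with $\mathcal F(\Gamma)=\mathcal B'$, and put $c=c(I,x)$ and $c'=c(I',x')$.

We claim that a path in $\mathcal B'$ fails $c$ iff $D$ is one of its prefixes, and that in this case the set of worlds before $x$ is exactly $I$.

Suppose the path fails $c$, so that the set $E$ of worlds before $x$ lies in $I$. Then $E+x\notin\mathcal B$, as otherwise $D=I\cup(E+x)\in\mathcal B$. Also $E+x\ne D'$, since $D'\nsubseteq D$. Thus $E+x=D$ and $E=I$.

Conversely, suppose $D$ is a prefix ending in $y$. The previous prefix $D\setminus\{y\}$ is neither $D$ nor $D'$, so it is in $\mathcal B$. If $y\ne x$, its union with $I$ would put $D$ in $\mathcal B$. So $y=x$, and the path fails $c$.

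This proves the claim, and the same argument applies to $c'$ and $D'$. Consequently,
$$\mathcal F(\Gamma\wedge c)=\mathcal B\cup\{D'\},\qquad\mathcal F(\Gamma\wedge c')=\mathcal B\cup\{D\},\qquad\mathcal F(\Gamma\wedge c\wedge c')=\mathcal B.$$
In particular, $\Diamond_s(\Gamma\wedge c)$ and $\Diamond_s(\Gamma\wedge c')$ are in $\mathcal A$.

Let $e,e'$ be the additional conjuncts of **Mix** for $c,c'$, as in the proof of Lemma 3. Their antecedents define $W\setminus(I\cap I')$, and
$$F_e=\{x'\},\qquad F_{e'}=\{x\}\cap I'.$$
If a path in $\mathcal B'$ fails $e$, then all worlds before $x'$ lie in $I\cap I'$. It therefore fails $c'$, and the claim gives $I'\subseteq I$, contrary to assumption. If a path fails $e'$, then $x\in I'$ and all worlds before $x$ lie in $I\cap I'$. It therefore fails $c$, and the claim gives $D\subseteq I'$, again contrary to assumption.

Hence $\Gamma\vdash e\wedge e'$, and both premises of **Mix** are in $\mathcal A$. Its conclusion gives $\mathcal B\in\mathcal U$, a contradiction. This proves Step 2.

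*Step 3. The sets $D_i$ contradict the covering assumption.*

By condition 2 of Theorem 1, there is a non-empty $N$ with $\bigcup_{i\in N}D_i\in\mathcal F(\psi)\subseteq\mathcal B$. Taking the union with the sets $I_i$, we obtain
$$L=\bigcup_{i\in N}(I_i+x_i)\in\mathcal B.$$
Choose $j\in N$ with $|I_j|$ largest, and let $i\in N$. If $I_j\subseteq I_i$, then $I_i=I_j$. Otherwise Step 2 gives $I_i+x_i\subseteq I_j$. Therefore
$$L=I_j\cup\{x_i\mid i\in N,\ I_i=I_j\}\supsetneq I_j.$$
By augmentation, $I_j+x_i\in\mathcal B$ for some $i$ with $I_i=I_j$. This contradicts the addability of $(I_i,x_i)$. ∎

**Proof of Theorem 2.** The implications from right to left are Lemma 3.

Let $\mathcal A$ be consistent and credally closed. Call two basic modal formulas *variants* if they have the same operator and the same set of pairs $(A_c,F_c)$. There are finitely many classes of variants. Let $\mathcal K\subseteq\mathcal A$ contain the sharpenings in $\mathcal A$ and one formula from each class that meets $\mathcal A$. Then $\mathcal K$ is consistent. A formula is in $\mathcal A$ iff all its components are. Hence $M\Vdash_\varepsilon\mathcal K$ implies $M\Vdash_\varepsilon\mathcal A$.

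Every basic $\xi$ with $\mathcal K\vDash_C\xi$ belongs to $\mathcal A$. For sharpenings and box formulas, use Lemma 2(b). For $\xi=\Diamond_s\psi$, the generators in $G(s)$ cover $\psi$ by Lemma 2(c). For each of them, $\Diamond_sX\in\mathcal A$ by Proposition 1, so Lemma 4 applies.

Thus each basic $\xi\notin\mathcal A$ has a $\delta_\xi>0$ such that, for every $\varepsilon$, some credal $M$ has $M\Vdash_\varepsilon\mathcal A$ and $M\nVdash_{\delta_\xi}\xi$. These formulas form a non-empty countable set. List them as $\xi_1,\xi_2,\dots$, with each occurring infinitely often, and choose such a structure $M_j$ for $\xi_j$ and $\varepsilon=1/j$. The limit theory of $(M_j)$ contains $\mathcal A$ and no basic formula outside $\mathcal A$. Passing to components, it equals $\mathcal A$.

For part 1, use the same argument with probabilistic structures and Lemma 2(a). ∎

## C. Proofs of Results in Section 4

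### C.1. Section 4.1

**Proof of Corollary 1.** If $\mathcal K\vDash_C\xi$, then Lemmas 2 and 4 put every component of $\xi$ in each credally closed superset of $\mathcal K$, as in the preceding proof. If $\mathcal K\nvDash_C\xi$, there are $\delta>0$ and credal structures $M_j$ with $M_j\Vdash_{1/j}\mathcal K$ and $M_j\nVdash_\delta\xi$. By Lemma 3, their limit theory is a credally closed superset of $\mathcal K$ that omits $\xi$. ∎

**Proof of Proposition 2.** Combine Lemma 2(c), condition 3 of Theorem 1, and part 3 of Proposition 1. ∎

**Proof of Theorem 3.** For part 1, each generator in $G(s)$ has at most $n$ conditionals and has a witness in $\sigma(s)$. Apply Lemma 2(c) and condition 4 of Theorem 1 to these witnesses.

For part 2, take $c_j$ and $w_j$ from Example 2. Put $\psi=\{c_1,\dots,c_m\}$ and
$$\mathcal K=\{\Diamond_*\phi_j\mid1\le j\le m\},\qquad\phi_j=\top\mathrel{|\!\sim}p_1\wedge\dots\wedge p_{j-1}\wedge\neg p_j.$$
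This knowledge base is consistent. Any non-empty $D_j\in\mathcal F(\phi_j)$ contains a verifier $v_j$ of $c_j$, and the only members of $\psi$ that $v_j$ falsifies are $c_1,\dots,c_{j-1}$. Listing $v_1,\dots,v_m$ first shows that $\bigcup_jD_j\in\mathcal F(\psi)$. Hence $\mathcal K\vDash_C\Diamond_*\psi$.

Let $P_j$ give probability $1-\varepsilon$ to $w_{j-1}$ and $\varepsilon$ to $w_m$. Assign the convex hull of $P_1,\dots,P_m$ to every standpoint. The resulting structure satisfies $\mathcal K$ with error $\varepsilon$, and every $P$ in it has $P(F_{c_m})=\varepsilon$. Since $A_{c_1}=W$ and $A_{c_{j+1}}=F_{c_j}$, the condition $P\Vdash_\delta\psi$ implies $\varepsilon\le\delta^m$. ∎

**Proof of Theorem 4.** *Membership.* If $X\nvdash d$, there is an $X$-sequence failing $d$ with at most $|X|+1$ worlds. To obtain it, cut a failing sequence after its first world in $A_d$, and keep only that world and the first verifier of each member of $X$. So $X\nvdash d$ has a polynomial certificate, and hence so does the consistency of $\mathcal K$.

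If $\mathcal K$ is inconsistent, some generator has $\mathcal F(X)=\{\emptyset\}$. By Lemma 1(e), $\mathcal K$ then has no model for small $\varepsilon$, and it credally entails everything.

To certify non-entailment, we therefore certify consistency and the failure of one component. Sharpenings and box formulas are handled by Lemma 2(b) and Proposition 1. For $\Diamond_s\psi$, guess $\rho$ and, for each $X\in G(s)$, a certificate that $X\nvdash\psi_\rho$.

*Preferential entailment on the restricted inputs.* Here $W$ has polynomial size. By augmentation, the largest $I\in\mathcal F(X)$ disjoint from $A_d$ can be found by adding worlds greedily. Then $X\nvdash d$ iff some world in $F_d$ can be appended. Proposition 1 gives a polynomial-time algorithm.

*Hardness.* Take a CNF formula with $q\ge1$ variables and at least one clause. For each of the $2q$ literals $\ell$, choose worlds $a_\ell$ and $b_\ell$, all distinct. This needs $\lceil\log_2 4q\rceil$ atoms, so $|W|<8q$, which is below the length of the instance we construct.

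Write $\bar\ell$ for the complement of $\ell$. Let $\psi$ consist of the conditionals $c_\ell$ with
$$V_{c_\ell}=\{a_{\bar\ell}\},\qquad F_{c_\ell}=\{b_\ell\}.$$
For a clause $C$, let $\phi_C$ have one conditional for each literal $\ell$. Its only falsifier is $b_\ell$. Its only verifier is $a_\ell$ if $\ell\in C$, and it has no verifier otherwise. Let $\mathcal K$ consist of all $\Diamond_*\phi_C$. It is consistent, since no $a_\ell$ falsifies any of these conditionals.

Fix an ordered partition $\rho$ of $\psi$. Suppose a $\phi_C$-sequence fails $d_l$. Its first world in $H_l$ is then some $b_\ell$ with $c_\ell\in Y_l$. This forces $\ell\in C$, and $a_\ell$ must occur earlier. Hence $a_\ell\notin H_l$, which means that $c_{\bar\ell}$ lies in a later block than $c_\ell$. Conversely, if $\ell\in C$, $c_\ell\in Y_l$ and $c_{\bar\ell}$ lies in a later block, then $(a_\ell,b_\ell)$ is a $\phi_C$-sequence failing $d_l$.

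The only other generator is the empty set, which entails no more than any $\phi_C$. So $\mathcal K\nvDash_C\Diamond_*\psi$ iff there is a $\rho$ such that every clause contains a literal $\ell$ with $c_\ell$ in an earlier block than $c_{\bar\ell}$.

The literals with this property contain no complementary pair, so such a $\rho$ yields a satisfying assignment. Conversely, a satisfying assignment yields such a $\rho$ with two blocks, by placing the true literals first. Thus $\mathcal K\vDash_C\Diamond_*\psi$ iff the CNF formula is unsatisfiable. ∎

### C.2. Section 4.2

**Proof of Proposition 3.** Let $\mathcal A$ be the theory of $M^r_{\mathcal K}$, and choose a finite $\mathcal K'\subseteq\mathcal A$ by taking variants as in the proof of Theorem 2. Then $\mathcal A$ is the set of preferential consequences of $\mathcal K'$. By Corollary 1, its least credally closed superset is the set of credal consequences of $\mathcal K'$. Lemma 2(b) and Proposition 2 give the stated descriptions. Consistency follows on taking $\psi=\{\top\mathrel{|\!\sim}\bot\}$, for which $\psi_\rho$ is equivalent to $\psi$. ∎

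**Proof of Theorem 5.** For $\mathcal S=\{s\}$ and $\mathcal K=\{\Box_sX\}$, Proposition 3 shows that $\mathcal K\mathrel{|\!\approx}_C\Box_sc$ iff $r_X$ satisfies $c$. Hardness therefore follows from the propositional results [17].

For membership, we recall the standard descriptions of the two strategies [7, 15, 16]. For $c\in X$, let $z_X(c)\in\mathbb N\cup\{\infty\}$ be the rational closure rank of its antecedent. Both strategies compare worlds by a *key*, which is infinite if the world falsifies a conditional of infinite rank. Otherwise:

- for rational closure, the key is $0$ if the world falsifies nothing, and one more than the largest rank of a falsified conditional otherwise;
- for lexicographic closure, the key lists the numbers of falsified conditionals of each rank, and is compared lexicographically from the highest rank down.

Given $z_X$, keys are computable in polynomial time. Let $\kappa_X(A)$ be the least key of a world in $A$, with $\kappa_X(\emptyset)=\infty$.

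The algorithm has two stages. The first computes $z_X$ and $\kappa_X(A_c)$ for every generator $X$ and every conditional $c$ in the query.

Now $r_X$ violates $d_l$ iff some world in $F_{d_l}$ has a finite key equal to
$$\min\{\kappa_X(A_c)\mid c\in Y_1\cup\dots\cup Y_l\}.$$
By Proposition 3, the failure of a component $\Diamond_s\psi$ is therefore an NP question once the first stage is complete: guess $\rho$ and, for each precisification in $\sigma(s)$, an index $l$ and such a world. The failure of a box component is likewise witnessed by a precisification, a conjunct $c$, and a world in $F_c$ with finite key $\kappa_X(A_c)$. The second stage asks these questions in parallel. Sharpenings are checked directly.

For lexicographic closure, the first stage takes polynomially many NP queries. We compute $z_X$ by the usual ranking procedure, and then minimise keys one coordinate at a time. This gives membership in $\mathrm P^{\mathrm{NP}}$.

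For rational closure, the key of a world is its rank, $z_X(c)=\kappa_X(A_c)$, and finite ranks are at most $|X|$. We claim that $\kappa_X(A)\le j$ iff there are at most $|X|+1$ worlds, each given a level in $\{0,\dots,j\}$, such that:

- one of them lies in $A$;
- whenever one of them falsifies some $c\in X$, one of smaller level verifies $c$.

Given such worlds, induction shows that the rank of each is at most its level. Conversely, take a world of least rank in $A$, and one of least rank in each $A_c$ with $z_X(c)<j$, using ranks as levels. This proves the claim.

The first stage therefore needs only one round of parallel NP queries. A constant number of such rounds can be simulated by a single round [23], which gives membership in $\mathrm P^{\mathrm{NP}}_{\parallel}$. ∎
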